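\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Rsm}{R_{\mathrm{sm}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Distribution-free benign over-fitting for linear and kernel regression with an exchangeable response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-norm interpolation when the response and the $p$ covariates are columns drawn at random from one data table. In this setting benign over-fitting needs no condition on the covariance spectrum, on the dependence between covariates, or on the noise. For every distribution of rows with entries in $[-1,1]$, clipped ridge-less regression from $n$ samples has risk within $8n/p$ of the best linear smoother, and no predictor improves on the order $n/p$. Its risk is also within $2k/n+8n/p$ of the error of the best rank-$k$ approximation of the table, for all $k$ at once. For every bounded kernel with a linear part, including neural tangent kernels, we show that interpolation nearly matches the best linear smoother at all but a bounded number of dyadic sample sizes $n\ll p$. Ridge-less regression is asymptotically Bayes optimal on every separately exchangeable array with finite variance when $p/n\to\infty$, and among over-parameterised regimes this growth is necessary unless the array is noise-free.
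\end{abstract}

\section{Introduction}

Theorems which show that interpolating noisy data can be harmless usually begin with a model for the covariates. For linear regression, the standard results assume sub-Gaussian or independent coordinates, and require the covariance spectrum to have a long, flat tail \cite{BLLT,TB,HMRT}. Recent work weakens the moment and independence assumptions but retains the spectral ones \cite{ALSS}. Results for kernels assume a product-type distribution \cite{LR}, or regularity or concentration of eigenfunctions \cite{BS,MS}. The comparison between interpolation and tuned ridge regression in \cite{ZSVS} rests on a Gaussian ansatz. Such hypotheses are hard to check, yet a zero penalty is observed to work well on real data with $p\gg n$ \cite{KLS}.

One explanation is that noise in the covariates acts as a ridge penalty. This is understood for linear factor models \cite{KLS,HMRT,BSW}. Jones and Whiteley \cite{JW} extended it to the Latent Metric Model (LMM) of \cite{WGR}, in which each covariate is a random function of a latent variable, observed with noise. Their stated interest is in the regime $p/n\to\infty$. Their ridge-less guarantees need $p/n^2\to\infty$, a positive noise level, independence across dimensions, fourth moments, and conditions on eigenvalues and eigenfunctions.

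The starting point of \cite{JW} is that the rows of the data matrix are exchangeable. Our starting point is that the columns can be made exchangeable too, and that the response in the LMM has the same form as a column: a function of the latent variable, plus noise. Suppose that the response \emph{is} a column, chosen at random. This describes imputation of a masked feature, or prediction of one gene or one sensor from others. The aim of the present work is to show that this symmetry alone accounts for benign over-fitting, so that no model for the covariates is needed.

Some link between response and covariates is unavoidable. If label noise is unrelated to the covariates, spectral conditions are necessary even for Gaussian data \cite{BLLT}. Our main results average over the choice of response column, so they do not contain the fixed-response results cited above. We return to fixed responses in Section \ref{sec:external}.

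Our method is to treat the $p$ columns as the sample and the $n$ weights placed on the training responses as the parameters. When $p\gg n$ this transposed problem is under-parameterised. Several ingredients are known. That least-norm regression gives the same prediction on a table and on its transpose is shown in \cite{SDSY}, and the transposed view underlies the regret analysis of synthetic controls in \cite{Chen}. Lemma \ref{lem:id} is a form of the classical leave-one-out formula, and its ridge version appears in \cite{Steck}. The use of leverages to obtain distribution-free bounds is due to \cite{FW,MVZ}; in particular, our inequality \eqref{eq:clipsm} is essentially the truncated least squares bound of \cite{MVZ}, transposed. We have not found in the literature the consequences for over-fitting, the two-sided inequality of Theorem \ref{thm:det}, the kernel results, or Theorem \ref{thm:bayes}.

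The paper is laid out as follows.
\begin{itemize}
\item Section \ref{sec:model} defines the regression problem and three benchmarks.
\item Section \ref{sec:main} contains the main results: a deterministic inequality for arbitrary matrices (Theorem \ref{thm:det}), risk bounds for linear and kernel interpolation (Theorems \ref{thm:lin} and \ref{thm:ker}), and lower bounds for all predictors.
\item Section \ref{sec:apply} applies them to excess risk, to the eigenvalue scenarios of \cite{JW}, to exchangeable arrays, and to a fixed regression function.
\end{itemize}
All proofs are in the appendix.

\section{Model and assumptions}\label{sec:model}

\subsection{Basics of ridge-less regression}

Write the training data as $\m X=[\m x_1|\cdots|\m x_n]^\top\in\R^{n\times p}$ and $\m y\in\R^n$, and the test pair as $(\m x_0,y_0)$. Ridge-less regression predicts
\[
\hat y=\m x_0^\top\hat\beta,\qquad \hat\beta=\m X^+\m y,
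\]
where $^+$ denotes the Moore--Penrose inverse. For a positive semidefinite kernel $K$, ridge-less kernel regression predicts
\begin{equation}\label{eq:kerw}
\hat y_K=\m a^\top\m y,\qquad \m a=\big[K(\m x_i,\m x_l)\big]_{1\le i,l\le n}^+\,\big[K(\m x_i,\m x_0)\big]_{1\le i\le n}.
\end{equation}
In feature space, these weights give the orthogonal projection of the test point onto the span of the training points.

\subsection{Definition of the model and the regression problem}

Let $\mathcal P$ be any distribution on $\R^D$ with finite second moments, where $D\ge p+1$. Let $\m t_0,\ldots,\m t_n$ be i.i.d.\ rows drawn from $\mathcal P$. Independently, draw a uniformly random set $S\subset\{1,\ldots,D\}$ of size $p$, and then a uniformly random $J\notin S$. Set
\[
\m x_i=(t_{ij})_{j\in S},\qquad y_i=t_{iJ},\qquad i=0,\ldots,n.
\]
The risk of ridge-less regression is
\[
R=\E\big[(\hat y-y_0)^2\mid \m t_1,\ldots,\m t_n,S,J\big].
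\]
We write $\bar R$ when $\hat y$ is replaced by $\clip(\hat y)=\max\{-1,\min\{1,\hat y\}\}$, and $\bar R_K$ when it is replaced by $\clip(\hat y_K)$.

The LMM has $t_{ij}=\psi_j(z_i)+\sigma_x E_{ij}$. Here the latent variables $z_i$ are i.i.d., the $\psi_j$ are random functions, and the noise vectors are i.i.d.\ with independent, centred, unit-variance entries. These three ingredients are independent. Given the functions, the rows are i.i.d. Our setting therefore covers the LMM, however the functions depend on each other, with regression function $\psi_J$ and label noise $\sigma_xE_{iJ}$.

\subsection{Assumptions and benchmarks}

The following assumptions are in force only where stated.

\medskip\noindent\textbf{A1.} $\mathcal P$ is supported in $[-1,1]^D$.

\smallskip\noindent\textbf{A2.} $D\ge 3p$.

\medskip\noindent Assumption A2 prevents a competitor from deducing $J$ from $S$. We compare against three benchmarks.
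\begin{itemize}
\item A \emph{linear smoother} is a prediction $\m a^\top\m y$ in which $\m a$ is any function of $S$ and of the complete rows $\m t_0,\ldots,\m t_n$, but not of $J$. Examples are ridge regression, principal component regression, early-stopped gradient descent for least squares, kernel ridge regression and nearest neighbours. They may be tuned with full knowledge of $\mathcal P$, though not separately for each response. Let $\Rsm$ be the smallest mean-square error of a linear smoother.
\item Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $D^{-1}\E[\m t_0\m t_0^\top]$. Then $\tau_k=\sum_{l>k}s_l$ is the mean-square error, per entry, of the best rank-$k$ approximation of the table. This approximation sees the entry which it approximates.
\item $\Rlin=\E\min_\beta\E[(y_0-\m x_0^\top\beta)^2\mid S,J]$ is the risk of the best linear predictor, chosen separately for each response.
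\end{itemize}

\section{Main results about prediction error}\label{sec:main}

We begin with an exact expression for the prediction error. No rank condition is needed.

\begin{lem}\label{lem:id}
Let $\m T\in\R^{n\times(p+1)}$ and $\m t\in\R^{p+1}$. Let $\hat t_j$ be the ridge-less prediction of $t_j$ from the other entries of $\m t$, trained with column $j$ of $\m T$ as response and the other columns as covariates. Let $\m P$ be the orthogonal projection onto the row space of $\m T$, and put $\eta_j=\m P_{jj}$. Then $\eta_j\in[0,1]$, $\sum_j\eta_j\le n$, and
\[
(1-\eta_j)(t_j-\hat t_j)=(\m t-\m P\m t)_j .
\]
The $j$th fit interpolates if and only if $\eta_j<1$, and then $1+\|\hat\beta\|^2=(1-\eta_j)^{-1}$.
\end{lem}

The lemma can be read as follows.
\begin{itemize}
\item The right-hand side is the error of an oracle which sees the whole test row and combines the training rows optimally.
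\item All but $n/\epsilon$ of the columns have $\eta_j\le\epsilon$. For each of those columns, interpolation makes the oracle's error up to a factor $(1-\epsilon)^{-1}$, at every test point.
\end{itemize}

\subsection{A deterministic inequality}

For a matrix $\m Z\in\R^{(n+1)\times(p+1)}$, let $\hat Z_{ij}$ be the ridge-less prediction of $Z_{ij}$ with row $i$ as test point and column $j$ as response. Let $\m Z_k$ be a best rank-$k$ approximation of $\m Z$ in Frobenius norm.

\begin{thm}\label{thm:det}
For every $\m Z$ and $k\ge0$ there are $\xi_i,\eta_{ij}\in[0,1]$, with $\sum_i\xi_i\le k$ and $\sum_j\eta_{ij}\le n$ for each $i$, such that
\[
\sum_{i,j}(1-\xi_i)^2(1-\eta_{ij})^2(\hat Z_{ij}-Z_{ij})^2\le\|\m Z-\m Z_k\|_F^2 .
\]
If the entries of $\m Z$ lie in $[-1,1]$, then
\[
\frac{\sum_{i,j}(\clip\hat Z_{ij}-Z_{ij})^2}{(n+1)(p+1)}\le\frac{\|\m Z-\m Z_k\|_F^2}{(n+1)(p+1)}+\frac{2k}{n+1}+\frac{8n}{p+1}.
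\]
The last inequality also holds with $n$ and $p$ interchanged.
\end{thm}

Thus, on any bounded table with $k\ll n\ll p$, the cross-validated error of interpolation is at most the in-sample error of $k$ principal components, up to a small remainder. The symmetry in $n$ and $p$ means that one inequality governs both sides of the double descent curve. The quantity $\hat Z_{ij}$ is a cross approximation, of the kind used in bi-cross-validation \cite{OP}. Guarantees for cross approximation from uniformly sampled rows and columns usually assume incoherence \cite{CD}. Here that assumption is replaced by discounting a few rows and columns.

\subsection{Bounding the risk of linear interpolation}

Put $\eta=\|\hat\beta\|^2/(1+\|\hat\beta\|^2)$ if $\m X\hat\beta=\m y$, and $\eta=1$ otherwise. This number is computable from the training data. Put also
\[
M=\E\max_{0\le i\le n}\frac{\|\m x_i\|^2+y_i^2}{p+1}.
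\]

\begin{thm}\label{thm:lin}
For every $\mathcal P$ and $k\ge0$ we have $\E\eta\le n/(p+1)$ and
\begin{align}
\E[(1-\eta)^2R]&\le\tau_k+\frac{2kM}{n+1},\label{eq:pca}\\
\E[(1-\eta)^2R]&\le\Rsm&&\text{under A2},\label{eq:sm}\\
\E\bar R&\le\tau_k+\frac{2k}{n+1}+\frac{8n}{p+1}&&\text{under A1},\label{eq:clippca}\\
\E\bar R&\le\Rsm+\frac{8n}{p+1}&&\text{under A1 and A2}.\label{eq:clipsm}
\end{align}
\end{thm}

In particular the responses, noise included, are fitted exactly with probability at least $1-n/(p+1)$. By \eqref{eq:clipsm}, no common choice of penalty, stopping time or kernel lowers the average risk by more than $8n/p$. Inequality \eqref{eq:sm} is a relative-error version for unbounded data: $\E[R\,\m 1\{\eta\le\epsilon\}]\le(1-\epsilon)^{-2}\Rsm$, and the excluded event has probability at most $n/(\epsilon p)$.

\subsection{Bounding the risk of kernel interpolation}

Lemma \ref{lem:id} is specific to the linear kernel. For other kernels we use a bound which applies to every linear smoother. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\spn(\m x_1,\ldots,\m x_n)$, and define
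\[
G(\m a)=p^{-1}\|\m X^\top\m a-\boldsymbol\Pi\m x_0\|^2 .
\]
This is the excess error of the weights $\m a$ when they are used to reconstruct the test \emph{covariates}.

\begin{prop}\label{prop:uc}
There is an absolute constant $C$ such that, under A1 and A2 and for $n\le p$, every linear smoother satisfies
\[
\E\big[(\clip(\m a^\top\m y)-y_0)^2\big]\le\Rsm+2\,\E G(\m a)+C\,\frac np\log\frac{ep}n .
\]
\end{prop}

The proof is by uniform convergence over columns. Uniform convergence over rows can fail to explain the success of interpolation \cite{NK}, but over columns there are only $n$ parameters to control.

Say that a continuous kernel $K$ on $[-1,1]^p$ has \emph{linear part} $b>0$ if $K(\m x,\m x)\le1$ and $K(\m x,\m x')-b\langle\m x,\m x'\rangle/p$ is positive semidefinite. Examples are normalised neural tangent kernels of fully connected ReLU networks, and the \emph{dot-product kernels}
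\begin{equation}\label{eq:dot}
K(\m x,\m x')=\sum_{r\ge0}b_r\big(\langle\m x,\m x'\rangle/p\big)^r,\qquad b_r\ge0,\quad b_1>0,\quad\sum_rb_r=1.
\end{equation}
On $\{-1,1\}^p$ the family \eqref{eq:dot} includes the Gaussian and Laplace kernels with bandwidth proportional to $\sqrt p$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $K$ under the law of $\m x_0$ given $S$.

\begin{thm}\label{thm:ker}
Assume A1, A2 and $n\le p$. For every kernel with linear part $b$,
\[
\E\bar R_K\le\Rsm+\frac{2\Gamma_n}b+C\,\frac np\log\frac{ep}n,\qquad\text{where}\quad\Gamma_n=\E\sum_{l\le2n}\min\Big\{\nu_l,\frac2n\Big\}.
\]
\end{thm}

Nothing is assumed about eigenfunctions, and no lower bound on the tail of the spectrum is needed. The term $\Gamma_n$ measures the spectral mass at indices comparable to $n$. The total mass is at most one, so $\Gamma_n$ can be large at only a few scales; see Corollary \ref{cor:scales}.

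The term cannot be dropped. Let $\mathcal P$ be uniform on $n$ orthogonal sign vectors and their negatives, take $b_1=b_2=1/2$, and let $p\to\infty$. Distinct rows become orthonormal in feature space, so $\E\bar R_K$ tends to the probability $(1-\frac1{2n})^n$ that the test row is new. A linear smoother can also use the negative of the test row, so $\Rsm\le(1-\frac1n)^n$.

\subsection{Lower bounds}

Here a predictor is any measurable function of $(\m X,\m y,\m x_0,S,J)$.

\begin{prop}\label{prop:lb}
Let $1\le k\le n\le p<D$.
\begin{enumerate}
\item[(a)] There is a law satisfying A1, with $\Rsm=0$, on which every predictor has mean-square error at least $n/(17(p+1))$.
\item[(b)] For every predictor there is a law satisfying A1, with $\tau_k=0$, on which its mean-square error is at least $k/(3(n+1))$.
\end{enumerate}
\end{prop}

Hence, under A1 and A2, clipped interpolation has minimax optimal regret against linear smoothers, up to a constant, for all $p\ge n$. Once $p\ge n^2$, its regret against rank-$k$ approximation is also minimax optimal up to a constant, simultaneously for all $1\le k\le n$.

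\section{Interpretation and application of Theorems \ref{thm:det}--\ref{thm:ker}}\label{sec:apply}

\subsection{Almost every sample size}

Benign over-fitting is usually defined through the excess risk over $\Rlin$. Part (a) below establishes it in that sense, for every bounded distribution.

\begin{cor}\label{cor:scales}
Assume A1. Let $L\ge2$ be a power of two and let $\epsilon>0$. Each of the following holds for all but at most $2\epsilon^{-1}\log_2L$ of the sample sizes $n\in\{1,2,4,\ldots\}$ in the stated range.
\begin{enumerate}
\item[(a)] With $p=Ln<D$: \quad $\E\bar R\le\Rlin+10/L+\epsilon$.
\item[(b)] With $p$ and $K$ fixed as in Theorem \ref{thm:ker}, and $n\le p$:
\[
\E\bar R_K\le\Rsm+\frac2b\Big(\frac2L+\epsilon\Big)+C\,\frac np\log\frac{ep}n .
\]
\end{enumerate}
\end{cor}

The bound on the number of exceptions does not depend on the distribution, the dimension or the kernel.

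\subsection{The Latent Metric Model}

Consider the LMM with $D=p+1$ jointly measurable random functions satisfying $\E[\psi_j(z_0)^2]<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the implicit kernel $D^{-1}\sum_j\E[\psi_j(z)\psi_j(z')]$. Risks are now conditional on the functions as well, and $\mathcal E=R-\sigma_x^2$ is the conditional mean-square error for predicting $\psi_J(z_0)$.

\begin{cor}\label{cor:lmm}
For every such model, with any $\sigma_x\ge0$,
\[
\E[(1-\eta)^2\mathcal E]\le\sum_{l\ge1}\min\Big\{\lambda_l,\frac{2M}n\Big\}+\frac{2\sigma_x^2\,n}p .
\]
\end{cor}

We have $M=O(1)$ if the data are bounded. The same holds for $p\ge n$ under the independence and fourth-moment assumptions of \cite{JW}. Since $\eta\to0$ in probability when $p/n\to\infty$, we obtain Table \ref{tab}. The two columns of rates concern different responses, and the first is averaged over label noise. The second needs no lower bound on $\sigma_x$ or on the eigenvalues, and no condition on eigenfunctions.

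\begin{table}[h]
\centering\small
\begin{tabular}{ccc}
\toprule
eigenvalues & fixed response, \cite{JW} & exchangeable response\\
\midrule
rank $k$ & $k/n+n^2/p$ & $k/n+\sigma_x^2n/p$\\
$\lambda_l\asymp e^{-al}$ & $(\log n)/n+n^2/p$ & $(\log n)/n+\sigma_x^2n/p$\\
$\lambda_l\asymp l^{-(a+2)}$ & $n^{-\frac{a+1}{a+2}}+n^2/p$, \ $a>0$ & $n^{-\frac{a+1}{a+2}}+\sigma_x^2n/p$, \ $a>-1$\\
\bottomrule
\end{tabular}
\caption{Rates in probability for the excess risk of ridge-less regression in the LMM.}\label{tab}
\end{table}

\subsection{Exchangeable arrays}

Now let
\[
t_{ij}=F(z_i,w_j,\zeta_{ij}),\qquad i,j\ge0,
\]
where $F$ is measurable and $(z_i)$, $(w_j)$, $(\zeta_{ij})$ are independent i.i.d.\ families. By the Aldous--Hoover theorem \cite[Ch.~7]{Kal}, every infinite array whose law is invariant under separate permutations of rows and columns is a mixture of such arrays. Column $0$ is the response and columns $1,\ldots,p$ are the covariates.

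Assume $\E t_{00}^2<\infty$. Let $f(z,w)$ and $v(z,w)$ be the mean and variance of $F(z,w,\zeta_{00})$, and put $\sigma^2=\E v(z_0,w_0)$. No predictor which does not see $t_{00}$ can improve on $f(z_0,w_0)$, even with knowledge of $F$ and of all the $z_i$ and $w_j$. The excess risk over this Bayes predictor is
\[
\mathcal E=\E\big[(\hat y-f(z_0,w_0))^2\mid\m X,\m y,(w_j)_{j\ge0}\big].
\]

\begin{thm}\label{thm:bayes}
Let $n\to\infty$ with $p=p(n)\ge n$.
\begin{enumerate}
\item[(a)] If $p/n\to\infty$, then $\mathcal E\to0$ in probability.
\item[(b)] If $\sigma^2>0$ and $\mathcal E\to0$ in probability, then $p/n\to\infty$.
\item[(c)] If $|F|\le1$ and $p/n\to\infty$, then $\hat y_K-f(z_0,w_0)\to0$ in probability, for every kernel \eqref{eq:dot} with fixed coefficients.
\end{enumerate}
\end{thm}

The function $f$ need not be continuous or of low rank. The noise may be heteroscedastic or non-additive, and may be absent from any part of the array. For bounded arrays, consistency in comparable generality is known for singular value thresholding \cite{Cha}. Theorem \ref{thm:bayes} shows that when $p/n\to\infty$ it requires no regularisation.

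\subsection{A fixed regression function}\label{sec:external}

Finally we return to the response model of \cite{JW}. Keep the covariates of the previous subsection, and let $y_i=g(z_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d., centred, of finite variance and independent of everything else. As in \cite{JW}, let $g$ belong to the reproducing kernel Hilbert space of the implicit kernel. This means that $g(z)=\E[\vartheta(w_0)f(z,w_0)]$ for some square-integrable $\vartheta$.

\begin{thm}\label{thm:ext}
Suppose that $|F|\le1$ and $v_*=\inf_z\E v(z,w_0)>0$. If $n\to\infty$ and $p/n\to\infty$, then $\hat y_K-g(z_0)\to0$ in probability, for every kernel \eqref{eq:dot} with fixed coefficients.
\end{thm}

For example, on binary data from any such latent variable model, Gaussian, Laplace and neural tangent kernel interpolation are all consistent, at any level of label noise.

\appendix
\section{Proofs}

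For a set $A$ of columns, $\av_A$ denotes the average over $j\in A$. Write $\m c_j=(t_{1j},\ldots,t_{nj})^\top$ and
\[
Q_A(\m a)=\av_A(\m a^\top\m c_j-t_{0j})^2,\qquad q(A)=\min_{\m a\in\R^n}Q_A(\m a).
\]
Given $S$ and the rows, $J$ is uniform on the complement $S^c$. Therefore $\Rsm=\E q(S^c)$.

\subsection{Proof of Lemma \ref{lem:id}}

We have $\sum_j\eta_j=\operatorname{rank}\m T\le n$. Let $\m e_j$ be the $j$th coordinate vector and $\m u=(\m I-\m P)\m e_j$. Then $\m u\in\ker\m T$ and $u_j=\|\m u\|^2=1-\eta_j$.

A vector $\beta$ interpolates column $j$ exactly when the vector $\m v$ with $v_j=1$ and remaining coordinates $-\beta$ lies in $\ker\m T$. Any such $\m v$ satisfies $\langle\m v,\m u\rangle=1$. If $\eta_j=1$ then $\m u=0$, so there is no interpolator and both sides of the identity vanish. Otherwise, by Cauchy--Schwarz, the shortest such vector is $\m v=\m u/(1-\eta_j)$. It follows that $1+\|\hat\beta\|^2=\|\m v\|^2=(1-\eta_j)^{-1}$ and
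\[
t_j-\hat t_j=\langle\m t,\m v\rangle=\frac{(\m t-\m P\m t)_j}{1-\eta_j}.\tag*{$\square$}
\]

\subsection{Proofs of Theorems \ref{thm:det} and \ref{thm:lin}}

\begin{lem}\label{lem:rows}
Let $\m v_0,\ldots,\m v_n$ lie in a Hilbert space, let $d_i$ be the distance from $\m v_i$ to the span of the others, and let $U$ be a subspace of dimension at most $k$. There are $\xi_i\in[0,1]$ with $\sum_i\xi_i\le k$ and $\sum_i(1-\xi_i)^2d_i^2\le\sum_i\dist(\m v_i,U)^2$. Consequently
\[
\sum_id_i^2\le\sum_i\dist(\m v_i,U)^2+2k\max_i\|\m v_i\|^2 .
\]
\end{lem}

\begin{proof}
Let $\m V$ map $\m c\in\R^{n+1}$ to $\sum_ic_i\m v_i$, and let $\m P_U$ be the projection onto $U$. Let $\m Q$ be the projection of $\R^{n+1}$ onto $(\ker\m P_U\m V)^\perp$, which has rank at most $k$, and put $\xi_i=\m Q_{ii}$. Since $\m V(\m I-\m Q)=(\m I-\m P_U)\m V(\m I-\m Q)$, we have
\[
\sum_i\|\m V(\m I-\m Q)\m e_i\|^2\le\|(\m I-\m P_U)\m V\|_{HS}^2=\sum_i\dist(\m v_i,U)^2.
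\]
The vector $\m V(\m I-\m Q)\m e_i$ is $(1-\xi_i)\m v_i$ plus a combination of the others, so its norm is at least $(1-\xi_i)d_i$. For the second claim use $d_i^2\le(1-\xi_i)^2d_i^2+2\xi_i\|\m v_i\|^2$.
\end{proof}

We shall also use the following inequality. If $|t|\le1$ and $\eta\in[0,1]$, then
\begin{equation}\label{eq:clip}
(\clip\hat t-t)^2\le\min\{4,(\hat t-t)^2\}\le(1-\eta)^2(\hat t-t)^2+8\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Apply Lemma \ref{lem:id} with row $i$ as $\m t$ and the other rows as $\m T$. Squaring and summing over $j$ gives $\sum_j(1-\eta_{ij})^2(\hat Z_{ij}-Z_{ij})^2=d_i^2$, where $d_i$ is the distance from row $i$ to the span of the others. The first claim follows from Lemma \ref{lem:rows}, with $U$ the row space of $\m Z_k$. For bounded entries, \eqref{eq:clip} and Lemma \ref{lem:rows} give
\[
\sum_{i,j}(\clip\hat Z_{ij}-Z_{ij})^2\le\sum_id_i^2+8n(n+1)\le\|\m Z-\m Z_k\|_F^2+2k(p+1)+8n(n+1).
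\]
The last claim holds because $\m x_0^\top\m X^+\m y=\m y^\top(\m X^\top)^+\m x_0$.
\end{proof}

\begin{lem}\label{lem:mono}
Let $A_m$ be a uniformly random set of $m$ columns, independent of the rows. Then $\E q(A_m)$ is non-decreasing in $m$, and
\[
\E q(A_m)\le\tau_k+\frac{2k}{n+1}\,\E\max_{0\le i\le n}\av_{A_m}t_{ij}^2 .
\]
In particular, $\Rsm\le\tau_k+2k/(n+1)$ under A1.
\end{lem}

\begin{proof}
Obtain $A_m$ from $A_{m+1}$ by deleting a random element. If $\m a$ minimises $Q_{A_{m+1}}$, then $q(A_m)\le Q_{A_m}(\m a)$, and the right-hand side has conditional mean $q(A_{m+1})$. This proves monotonicity.

Let $U\subset\R^D$ be a leading $k$-dimensional eigenspace of $\E[\m t_0\m t_0^\top]$ (all of $\R^D$ if $k\geq D$). Restrict the rows and $U$ to the coordinates in $A_m$. The squared distance from the restricted row $i$ to the restricted subspace is at most $\sum_{j\in A_m}(\m t_i-\m P_U\m t_i)_j^2$, which has mean $m\tau_k$. Apply Lemma \ref{lem:rows} and take expectations, noting that each $d_i^2$ has mean $m\,\E q(A_m)$.
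\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Given the rows and $A=S\cup\{J\}$, the index $J$ is uniform on $A$. Lemma \ref{lem:id} therefore gives $\E\eta\le n/(p+1)$ and
\[
\E[(1-\eta)^2R]=\E[(1-\eta)^2(\hat y-y_0)^2]=\E q(A_{p+1}).
\]
The first equality holds because $\eta$ does not depend on the test row. Lemma \ref{lem:mono} now gives \eqref{eq:pca}. It also gives \eqref{eq:sm}, since $|S^c|\ge p+1$ under A2. Under A1 we have $M\le1$, and the remaining bounds follow from \eqref{eq:clip}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:uc}}

We use an offset symmetrisation argument, in the manner of \cite{LRS}, over columns. Draw $p$ disjoint ordered pairs of columns $(j_r,j_r')$ uniformly at random, and independent uniform signs $\varsigma_r$. If $\varsigma_r=1$, put $j_r$ in $S'$ and $j'_r$ in $S$; otherwise do the opposite. Draw $J$ uniformly from $S'$. Then $(S,J)$ has the required law. Condition on the rows and the pairs, which fixes $A=S\cup S'$.

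Let $\m a^*$ minimise $Q_A$; it does not depend on the signs. For $\m b\in\R^n$ define
\begin{gather*}
\chi_j(\m b)=\clip(\m b^\top\m c_j),\qquad \ell_j(\m b)=(\chi_j(\m b)-t_{0j})^2,\\
h_j(\m b)=\chi_j(\m b)-\chi_j(\m a^*),\qquad u_j(\m b)=\ell_j(\m b)-\ell_j(\m a^*)+\tfrac14h_j(\m b)^2 .
\end{gather*}

\emph{Step 1: the covariate columns.} By Pythagoras' theorem, $Q_S(\m b)=q(S)+G(\m b)$ for all $\m b$. Clipping is a contraction, so
\[
\tfrac12\av_Sh_j(\m a)^2\le\tfrac1{2p}\|\m X^\top(\m a-\m a^*)\|^2\le G(\m a)+G(\m a^*).
\]
Also $\av_S\ell_j(\m a)\le Q_S(\m a)=q(S)+G(\m a)$. Adding these bounds gives
\begin{equation}\label{eq:in}
\av_S\ell_j(\m a)+\tfrac12\av_Sh_j(\m a)^2\le Q_S(\m a^*)+2G(\m a).
\end{equation}

\emph{Step 2: passing to the response columns.} Define
\[
\Omega(\m b)=\frac1p\sum_{r=1}^p\Big\{\varsigma_r\big(u_{j_r}(\m b)-u_{j'_r}(\m b)\big)-\tfrac14\big(h_{j_r}(\m b)^2+h_{j'_r}(\m b)^2\big)\Big\},
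\]
and $\Delta=\av_{S'}\ell_j(\m a^*)-\av_S\ell_j(\m a^*)$. Substituting the definition of $u_j$ gives
\[
\Omega(\m b)=\av_{S'}\ell_j(\m b)-\av_S\ell_j(\m b)-\tfrac12\av_Sh_j(\m b)^2-\Delta .
\]
Together with \eqref{eq:in}, this yields
\[
\av_{S'}\ell_j(\m a)\le Q_S(\m a^*)+2G(\m a)+\Delta+\sup_{\m b}\Omega(\m b).
\]
The expectation of the left-hand side is the risk to be bounded. Over the signs, $\Delta$ has mean zero and $Q_S(\m a^*)$ has mean $q(A)$. Since $|A|=2p\le D-p$, Lemma \ref{lem:mono} gives $\E q(A)\le\Rsm$.

\emph{Step 3: the supremum.} We have $|u_j|\le5|h_j|$, so $(u_{j_r}-u_{j'_r})^2\le50(h_{j_r}^2+h_{j'_r}^2)$. The inequality $\cosh x\le e^{x^2/2}$ then gives $\E\exp(p\,\Omega(\m b)/100)\le1$ for each fixed $\m b$. The maximum of $\Omega$ over $N$ fixed vectors therefore has mean at most $100(\log N)/p$.

By \cite[Cor.~3]{Hau}, a class of $[-1,1]$-valued functions of pseudo-dimension at most $n$ contains an $\epsilon$-net, in $L^1$ of any probability measure, of size at most $e(n+1)(4e/\epsilon)^n$. The functions $j\mapsto\chi_j(\m b)$ on $A$ form such a class, being a monotone transformation of a linear space of dimension at most $n$. We use the uniform measure on $A$, so the net does not depend on the signs.

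Each $\chi_j$ enters $p\,\Omega$ through $\pm u_j-h_j^2/4$, which is $6$-Lipschitz in $\chi_j$. Moving to the nearest element of the net therefore changes $\Omega$ by at most $12\epsilon$. With $\epsilon=n/p$ we obtain
\[
\E\sup_{\m b}\Omega(\m b)\le\frac{12n}p+\frac{100}p\log\Big[e(n+1)\Big(\frac{4ep}n\Big)^n\Big]\le C\,\frac np\log\frac{ep}n.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:ker}}

By Proposition \ref{prop:uc}, it suffices to show that the weights \eqref{eq:kerw} satisfy
\begin{equation}\label{eq:G}
\E G(\m a)\le\Gamma_n/b .
\end{equation}
Condition on $S$. Let $\phi$ be a feature map of $K-b\langle\cdot,\cdot\rangle/p$. Then $\Phi(\m x)=(\sqrt{b/p}\,\m x,\phi(\m x))$ is a feature map of $K$. Put $T_m=\sum_{l>m}\nu_l$. This is the minimum of $\E\dist(\Phi(\m x_0),U)^2$ over subspaces $U$ of dimension at most $m$.

Let $d$ be the distance from $\Phi(\m x_0)$ to the span of $\Phi(\m x_1),\ldots,\Phi(\m x_n)$. By Lemma \ref{lem:rows} and exchangeability of the rows, $\E d^2\le T_m+2m/n$ for every $m\ge0$. The weights $\m a$ attain this distance, so
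\[
d^2=b\,q(S)+b\,G(\m a)+\Big\|\phi(\m x_0)-\sum_{i=1}^na_i\phi(\m x_i)\Big\|^2 .
\]
Now allow the two components of $\Phi$ separate weights. The subspace
\[
U=\spn(\m x_1,\ldots,\m x_n)\oplus\spn(\phi(\m x_1),\ldots,\phi(\m x_n))
\]
has dimension at most $2n$ and is independent of $\m x_0$. It satisfies $\dist(\Phi(\m x_0),U)^2\le d^2-b\,G(\m a)$. Hence, for $m\le2n$,
\[
b\,\E G(\m a)\le\E d^2-T_{2n}\le\frac{2m}n+\sum_{m<l\le2n}\nu_l .
\]
Take $m=\#\{l\le2n:\nu_l>2/n\}$ and average over $S$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lb}}

(a) Let $m=\lfloor D/(p+1)\rfloor$. Build a row from $n$ independent uniform variables on $[-1,1]$, each copied into $m$ fixed columns, with zeros in the remaining columns. The rows lie in an $n$-dimensional space, which the training rows span almost surely. Thus $\Rsm=0$.

The response column is non-zero with probability $nm/D\ge n/(2(p+1))$. Given this, none of its copies lies in $S$ with probability
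\[
\prod_{i=1}^p\Big(1-\frac{m-1}{D-i}\Big)\ge\Big(1-\frac1{p+1}\Big)^p\ge e^{-1}.
\]
On that event $y_0$ has variance $1/3$ and is independent of the observed data. The claim follows since $6e<17$.

(b) Draw $\theta_1,\ldots,\theta_k$ independently and uniformly from $\{-1,1\}^D$. Let $\mathcal P$ give mass $1/(n+1)$ to each of them and the remaining mass to $0$, so that $\tau_k=0$. With probability at least $k/(e(n+1))$, the test row is some $\theta_l$ whose index $l$ was not drawn for any training row. Then $y_0$ is a uniform sign, independent of the observed data. The bound holds on average over $\theta_1,\ldots,\theta_k$, and so for some choice of them. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor:scales} and \ref{cor:lmm}}

\begin{proof}[Proof of Corollary \ref{cor:scales}]
Given $S$, predicting all $D$ coordinates linearly from those in $S$ is an approximation of rank at most $p$, with no error on $S$. Hence $(D-p)\Rlin\ge D\tau_p$. Taking $k=\lfloor n/L\rfloor$ in \eqref{eq:clippca} gives
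\[
\E\bar R-\Rlin\le\frac{10}L+\sum_{n/L<l\le Ln}s_l .
\]
Similarly, $\Gamma_n\le2/L+\sum_{n/L<l\le Ln}\E\nu_l$. Each index $l$ occurs in these sums for at most $2\log_2L$ dyadic values of $n$, and both sequences have total at most one. Each sum therefore exceeds $\epsilon$ at most $2\epsilon^{-1}\log_2L$ times.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lmm}]
Projecting every $\psi_j$ onto the leading $k$ eigenfunctions of the implicit kernel gives a rank-$k$ approximation of the table. Therefore
\begin{equation}\label{eq:tau}
\E\tau_k\le\sigma_x^2+\sum_{l>k}\lambda_l .
\end{equation}
Apply \eqref{eq:pca} given the functions and average. Subtract $\sigma_x^2\,\E(1-\eta)^2\ge\sigma_x^2(1-2n/p)$ and minimise over $k$.

For the remark about $M$, put $M_i=D^{-1}\|\m t_i\|^2$. Under independence and uniformly bounded fourth moments, $M_i$ has conditional mean $O(1)$ and conditional variance $O(1/p)$ given $z_i$. Bounding the largest deviation by the root of the sum of squared deviations gives $M=O(1+\sqrt{n/p})$.
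\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}}

Given $(w_j)$, the rows restricted to any $D$ columns are i.i.d. Since the $w_j$ are i.i.d., choosing $(S,J)$ at random does not change the law of the regression problem. We may therefore apply the results of Section \ref{sec:main} given $(w_j)$, and then average. The bound \eqref{eq:tau} holds with $\sigma^2$ in place of $\sigma_x^2$. Here the $\lambda_l$ are the eigenvalues of $\varphi(z,z')=\E[f(z,w_0)f(z',w_0)]$, and they are summable.

\begin{proof}[Proof of (a)]
We have $R=\mathcal E+\bar v(w_0)$, where $\bar v(w)=\E v(z_0,w)$. By \eqref{eq:pca} and \eqref{eq:tau},
\[
\E[(1-\eta)^2\mathcal E]\le\sum_{l>k}\lambda_l+\frac{2kM}{n+1}+2\,\E[\eta\,\bar v(w_0)].
\]
By Jensen's inequality, $M\le B+(n+1)\E(t_{00}^2-B)_+$ for every $B>0$, so $M=o(n)$. The last term tends to zero because $\eta\le1$, $\eta\to0$ in probability and $\bar v(w_0)$ is integrable. Letting $n\to\infty$ and then $k\to\infty$ shows that the left-hand side tends to zero. Since $\eta\to0$ in probability, so does $\mathcal E$.
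\end{proof}

For (b) we need an anti-concentration bound. Call a random variable \emph{$\delta$-spread} if it differs from an independent copy by at least $\delta$ with probability at least $\delta$. We use repeatedly that a variable in $[0,W]$ with mean at least $\delta W$ is at least $\delta W/2$ with probability at least $\delta/2$.

\begin{lem}\label{lem:anti}
Let $Y_1,\ldots,Y_m$ be independent, with $Y_i$ being $\delta$-spread for $i\in I$. Let $\m v_0,\ldots,\m v_m$ be fixed vectors in a Hilbert space, and $W=\sum_{i\in I}\|\m v_i\|^2$. Then
\[
\Pb\Big(\Big\|\m v_0+\sum_{i=1}^mY_i\m v_i\Big\|^2\ge\frac{\delta^3W}{16}\Big)\ge\frac\delta{48}.
\]
\end{lem}

\begin{proof}
Let $Y_i'$ be independent copies, $\tilde Y_i=Y_i-Y_i'$ and $\m s=\sum_i\tilde Y_i\m v_i$. With probability at least $\delta/2$ we have $\sum_{i\in I}\m 1\{|\tilde Y_i|\ge\delta\}\|\m v_i\|^2\ge\delta W/2$, and hence $\sum_i\tilde Y_i^2\|\m v_i\|^2\ge\delta^3W/2$.

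Given the $|\tilde Y_i|$, the vector $\m s$ is a Rademacher sum, so $\E\|\m s\|^4\le3(\E\|\m s\|^2)^2$. By the Paley--Zygmund inequality, $\|\m s\|^2$ is at least half its conditional mean with conditional probability at least $1/12$. Thus $\Pb(\|\m s\|^2\ge\delta^3W/4)\ge\delta/24$. Finally, $\m s$ is the difference of two copies of the vector in the statement, one of which has norm at least $\|\m s\|/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $p/n$ is bounded along a subsequence, and work with large $n$ in it. Constants $c_i>0$ do not depend on $n$. Since $\sigma^2>0$, for some $\delta>0$ the set
\[
\mathcal N=\{(z,w):F(z,w,\zeta_{00})\text{ is $\delta$-spread}\}
\]
has positive measure. Choose $\theta>0$ such that $\mathcal A=\{z:\Pb((z,w_0)\in\mathcal N)\ge4\theta\}$ has positive measure. Let $\m H=\m X\m X^+$.

\emph{Step 1: noisy rows have leverage.} Let $\m X_-$ be $\m X$ without its first row. Let $\m Q$ be the projection orthogonal to those right singular vectors of $\m X_-$ whose squared singular values exceed $\|\m X_-\|_F^2/(\theta p)$. There are at most $\theta p$ of them. For a large constant $B$, the event
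\[
z_1\in\mathcal A,\qquad\#\{1\le j\le p:(z_1,w_j)\in\mathcal N\}\ge2\theta p,\qquad\|\m X_-\|_F^2\le Bnp
\]
has probability bounded away from zero, by Chebyshev's and Markov's inequalities. Neither this event nor $\m Q$ involves the variables $\zeta_{1j}$.

On this event apply Lemma \ref{lem:anti}, conditionally on all other variables, with $Y_j=t_{1j}$ and $\m v_j=\m Q\m e_j$. Here $W\ge2\theta p-\theta p$. We obtain $\|\m Q\m x_1\|^2\ge c_1p$ with conditional probability at least $\delta/48$. The vector $\m u=\m X\m Q\m x_1$ lies in the range of the projection $\m H$, so in that case
\[
\m H_{11}\ge\frac{u_1^2}{\|\m u\|^2}\ge\frac{\|\m Q\m x_1\|^2}{\|\m Q\m x_1\|^2+Bn/\theta}\ge c_2 ,
\]
where we used $p\ge n$. Hence $\E[\m H_{11}\m 1\{z_1\in\mathcal A\}]\ge c_3$.

\emph{Step 2: leverage forces sensitivity to the labels.} We use a whitening argument in the spirit of \cite{MVSS}. Let $I=\{1\le i\le n:(z_i,w_0)\in\mathcal N\}$. As $w_0$ is independent of $\m X$ and $(z_i)$, Step 1 gives $\E\sum_{i\in I}\m H_{ii}\ge4\theta c_3n$. The sum is at most $n$, so it is at least $c_4n$ with probability at least $c_4$.

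Let $\boldsymbol\Sigma=\E[\m x_0\m x_0^\top\mid(w_j)]$ and $\beta_i=\m X^+\m e_i$, so that $\m H_{ii}=\m x_i^\top\beta_i$. Almost surely each $\m x_i$ lies in the range of $\boldsymbol\Sigma$. By Cauchy--Schwarz,
\[
\Big(\sum_{i\in I}\m H_{ii}\Big)^2\le\Big(\sum_{i=1}^n\m x_i^\top\boldsymbol\Sigma^+\m x_i\Big)\Big(\sum_{i\in I}\beta_i^\top\boldsymbol\Sigma\beta_i\Big).
\]
The first factor on the right has mean at most $np$. By Markov's inequality, with probability at least $c_4/2$ we have
\[
\sum_{i\in I}\beta_i^\top\boldsymbol\Sigma\beta_i\ge\frac{c_4^3\,n}{2p}\ge c_5 .
\]

\emph{Step 3: conclusion.} The last event does not involve $\zeta_{10},\ldots,\zeta_{n0}$. In the space of square-integrable functions of the test variables, $\mathcal E$ is the squared norm of
\[
-f(z_0,w_0)+\sum_{i=1}^ny_i\,\m x_0^\top\beta_i .
\]
Lemma \ref{lem:anti}, applied conditionally with $Y_i=y_i$, gives $\Pb(\mathcal E\ge\delta^3c_5/16)\ge c_4\delta/96$. So $\mathcal E$ does not tend to zero in probability.
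\end{proof}

\begin{proof}[Proof of (c)]
Take $D=3p$. We first show that $\Gamma_n\to0$. Fix integers $m$ and $r_0$, and let $\kappa(t)=\sum_{r\le r_0}b_rt^r$, which is $r_0$-Lipschitz on $[-1,1]$. Given $(w_j)$, regard all kernels as functions of two copies of the row variables $(z_i,(\zeta_{ij})_j)$. The integral operator of $K$ then splits as $T=T^\circ+T'+T''$, as follows.
\begin{itemize}
\item $T^\circ$ has kernel $\kappa(\varphi(z,z'))$. Its eigenvalues $\nu_l^\circ$ are non-negative and summable, and do not depend on $n$ or $p$.
\item $T'$ has kernel $\kappa(\langle\m x,\m x'\rangle/p)-\kappa(\varphi(z,z'))$. Given only $z$ and $z'$, the quantity $\langle\m x,\m x'\rangle/p$ is an average of $p$ i.i.d.\ terms in $[-1,1]$ with mean $\varphi(z,z')$. Hence $\E\|T'\|_{HS}^2\le r_0^2/p$.
\item $T''$ is positive semidefinite, with trace at most $\sum_{r>r_0}b_r$.
\end{itemize}
Let $T_m^\circ$ be the rank-$m$ truncation of $T^\circ$. By Weyl's inequality, $\nu_{m+l}$ is at most the $l$th singular value of $T-T_m^\circ$. The sum of the $2n$ largest singular values is a norm, so
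\[
\Gamma_n\le\frac{2m}n+\sum_{l>m}\nu_l^\circ+r_0\sqrt{\frac{2n}p}+\sum_{r>r_0}b_r .
\]
Letting $n$, then $m$, then $r_0$ tend to infinity gives $\Gamma_n\to0$. By \eqref{eq:G}, $\E G(\m a)\to0$.

By Lemma \ref{lem:mono} and \eqref{eq:tau}, the average of $\Rsm$ over $(w_j)$ is at most $\sigma^2+o(1)$. Let $\tilde y$ be $\hat y_K$ clipped to $[-2,2]$. Apply Proposition \ref{prop:uc} to the table $(t_{ij}/2)$ with the same weights $\m a$, and multiply by four. This gives
\[
\sigma^2+\E(\tilde y-f(z_0,w_0))^2=\E(\tilde y-y_0)^2\le\sigma^2+o(1).
\]
Since $|f|\le1$, it follows that $\tilde y=\hat y_K$ with probability tending to one, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}

The weights $\m a$ depend only on the covariates. We can therefore study them by applying them to column $0$ of the array, which is now unobserved.

\emph{Step 1: $\|\m a\|\to0$ in probability.} Condition on the covariates and on $(z_i)$, and let $I=\{1\le i\le n:v(z_i,w_0)\ge v_*/2\}$. Since $v\le1$, each $i$ lies in $I$ with probability at least $v_*/2$. So $\sum_{i\in I}a_i^2\ge v_*\|\m a\|^2/4$ with probability at least $v_*/4$.

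A variable in $[-1,1]$ with variance at least $v_*/2$ is $(v_*/8)$-spread. Conditioning also on $w_0$ and applying Lemma \ref{lem:anti}, we find $c>0$, depending only on $v_*$, such that
\[
(\m a^\top\m c_0-f(z_0,w_0))^2\ge c\|\m a\|^2
\]
with probability at least $c$, given the covariates and $(z_i)$. The left-hand side tends to zero in probability by Theorem \ref{thm:bayes}(c). Hence so does $\|\m a\|$.

\emph{Step 2: the covariate residual.} Let $\m r=\m x_0-\m X^\top\m a$. By Lemma \ref{lem:mono}, \eqref{eq:tau} and the previous proof,
\[
p^{-1}\E\|\m r\|^2=\E q(S)+\E G(\m a)\le\sigma^2+o(1).
\]
Write $\m x_0=\m f+\m u$, where $\m f=(f(z_0,w_j))_{j=1}^p$, and let $\m Q$ be the projection onto $\spn(\m f,\m x_1,\ldots,\m x_n)$. Given all variables except the $\zeta_{0j}$, the projection $\m Q$ is fixed, and the coordinates of $\m u$ are independent and centred with variances at most one.

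Now $(\m I-\m Q)\m r=(\m I-\m Q)\m u$, and this vector has expected squared norm at least $p\sigma^2-(n+1)$. Hence $p^{-1}\E\|\m Q\m r\|^2\to0$. With $\boldsymbol\vartheta=(\vartheta(w_j))_{j=1}^p$,
\[
p^{-1}\langle\boldsymbol\vartheta,\m r\rangle=p^{-1}\langle(\m I-\m Q)\boldsymbol\vartheta,\m u\rangle+p^{-1}\langle\boldsymbol\vartheta,\m Q\m r\rangle .
\]
The first term has second moment $O(1/p)$. The second tends to zero in probability by Cauchy--Schwarz.

\emph{Step 3: conclusion.} Put $\delta_i=p^{-1}\langle\boldsymbol\vartheta,\m x_i\rangle-g(z_i)$. Given $z_i$, this is an average of $p$ centred i.i.d.\ terms, so $\E\delta_i^2\le\E[\vartheta(w_0)^2]/p$. Thus $\sum_{i=0}^n\delta_i^2\to0$ in probability. Finally,
\[
\hat y_K-g(z_0)=\sum_{i=1}^na_i\epsilon_i-p^{-1}\langle\boldsymbol\vartheta,\m r\rangle+\delta_0-\sum_{i=1}^na_i\delta_i .
\]
The first term is conditionally centred with variance $\|\m a\|^2\,\E\epsilon_1^2$. By Steps 1 and 2, every term tends to zero in probability. \hfill$\square$

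\end{document}
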